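# Clique Size, Clutter and Exact Belief Propagation for Point Pattern Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

McAuley, Caetano and Barbosa [11] proposed to match planar point patterns by loopy belief propagation on a globally rigid graph, lowering the clique size from 4 to 3. In $\mathbb R^d$ their approach needs cliques of size $d+1$. We show that much smaller cliques suffice, and that their size is governed by the amount of clutter. For a generic template of $n$ points, belief propagation on all cliques of size $k$ is exact after $k+3$ iterations on *every* scene of at most $n^k/(20k(d+1)^2)^{k-1}$ points. In particular, pairwise belief propagation is exact after five iterations on scenes of quadratic size. The exponent $k$ is optimal, and for randomly perturbed templates the guarantee survives inverse polynomial jitter. For scenes of unbounded size, we show that the cyclic model of [11] fails in the plane, but correctly decides whether a match exists in every dimension $d\ge3$. A different model with $3n-8$ triangles does so in the plane.

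## 1 Introduction

In isometric point pattern matching we are given a template $\mathcal T$ of $n$ points and a scene $\mathcal S$ of $m$ points in $\mathbb R^d$, and we look for a congruent instance of $\mathcal T$ inside $\mathcal S$. This is a maximum a posteriori (MAP) problem in a fully connected graphical model with $n$ variables and $m$ values per variable. The cost of message passing is exponential in the clique size, so the basic question is how small the cliques can be made without losing the right answer.

The existing answers come from graph rigidity. Caetano et al. [5] replace the complete graph by a globally rigid chordal graph and run the Junction Tree algorithm, with cliques of size $d+2$. In [11] the planar clique size is reduced to 3 by running loopy belief propagation around a cycle of triangles. No bound on the number of iterations is proved there. In both models a single clique determines the isometry, so this line of argument cannot go below $d+1$.

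In this paper we show that a clique need not determine the isometry. For a generic template, cliques of size $k$ give exact single-variable beliefs after $k+3$ iterations whenever
$$m\le n\left(\frac{n}{20k(d+1)^2}\right)^{k-1}.$$
The scene may be designed by an adversary who knows the template. The dimension does not enter the exponent: when $d=n^{o(1)}$ and $m$ is polynomial in $n$, cliques of size about $\log m/\log n$ are enough. The proof rests on a different kind of rigidity. A few scene points have too few degrees of freedom to be adapted to most of the template, so the points which support false matches can be reused only a bounded number of times.

We then extend the guarantee to small jitter and determine its limits. Pairwise belief propagation fails on a scene of $n(n-1)$ points in every dimension. Cliques of size $k$ can fail on $O_k(n^k)$ points once $d$ is of order $\log n$. Finally, the optimality guarantee of [11] turns out to be false in the plane, and we give correct versions for the decision problem in all dimensions $d\ge2$.

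## 2 Background

Throughout, $d\ge2$, $\mathcal T=(p_1,\dots,p_n)$ and $r_{ij}=|p_i-p_j|$. We call $1,\dots,n$ *labels*. Label $i$ has a domain $S_i\subseteq\mathcal S$, which is all of $\mathcal S$ unless we choose to restrict it.

A *state* is a pair $(i,x)$ with $x\in\mathbb R^d$. States $(i,x)$ and $(j,y)$ are *$\tau$-compatible* if $\big||x-y|-r_{ij}\big|\le\tau$. An isometry $g$ *$\tau$-fits* $(i,x)$ if $|g(p_i)-x|\le\tau$. A *$\tau$-match* is a set of pairwise $\tau$-compatible states $(i,x)$ with distinct labels and with $x\in S_i$. We omit $\tau$ when it is zero. An *instance* is a match on all $n$ labels. When instances exist, they are the MAP assignments of the complete model.

Geometric search finds an instance in time $O(nm^d)$ [13]. For arbitrary templates the exponent cannot be made $o(d)$ under a standard complexity assumption [4]. For large templates in general position a smaller exponent can be reached by guessing the images of a few random labels and verifying the outcome. Our question is what message passing achieves without search or verification.

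Loopy max-product is known to be correct in special cases, such as a single cycle [16] and linear assignment [1], provided there are no ties. Its individual messages can be accelerated for the model of [11], as shown in [12]. The first iteration of the pairwise algorithm below compares distance profiles. The robustness of such comparisons is analyzed by Hur and Khoo [9] for mixture models and for point sets of equal size.

We use two standard ideas. With hard constraints, belief propagation enforces local consistency [7], which can be studied by extending partial assignments one variable at a time [10]. Algebraic independence is a basic tool in rigidity theory [6] and in reconstruction from unlabeled distances [2, 8].

## 3 Smaller Cliques

Fix $k\ge2$ and a tolerance $\epsilon\ge0$. The cliques $C$ are all sets of $k$ labels, and the separators $I$ are all sets of $k-1$ labels. The potential $\Psi_C(f)$ is 1 if $f$ is an $\epsilon$-match and 0 otherwise.

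> **Algorithm 1** (max-product with cliques of size $k$)
>
> 1. Set all messages $\mu^0_{C\to I}$ to 1.
> 2. For $t=0,\dots,k+2$, compute
> $$\mu^{t+1}_{C\to I}(f)=\max_{f'|_I=f}\ \Psi_C(f')\prod_{\substack{I'\subset C\\ I'\ne I}}\ \prod_{\substack{C'\supset I'\\ C'\neq C}}\mu^t_{C'\to I'}(f'|_{I'}).\tag{1}$$
> 3. Return the states which are $(k+3)$-live.

Here a set of states is *$t$-live* if it is contained in an $\epsilon$-match $f$ on a separator $I$ whose belief $\prod_{C\supset I}\mu^t_{C\to I}(f)$ equals 1. Any potentials in $[0,1]$ that equal 1 exactly on $\epsilon$-matches give the same live sets. For $\epsilon=0$ this includes the Gaussian potentials of [11].

**Lemma 1.** *(a) If $h$ is $(t+1)$-live and $j$ is any label, there is a state $(j,y)$ such that $h\cup\{(j,y)\}$ is an $\epsilon$-match whose subsets of size less than $k$ are all $t$-live.*

*(b) Suppose a family of $\epsilon$-matches is closed under subsets, and each member of size less than $k$ extends within the family to any further label. Then its members of size less than $k$ are $t$-live for all $t$.*

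*Proof.* By induction, messages are non-increasing in $t$. For (a), let $h\subseteq f$, where $f$ has belief 1 on $I$ at time $t+1$. If $j\in I$, take $y=f(j)$. Otherwise let $C=I\cup\{j\}$ and let $f'$ attain the maximum in (1). For every separator $I'\subset C$, including $I$, we have $\mu^t_{C'\to I'}(f'|_{I'})=1$ for all $C'\ne C$. So $f'$ also witnesses $\mu^{t+1}_{C\to I'}(f'|_{I'})=1$, and each $f'|_{I'}$ has belief 1 at time $t$. Part (b) follows from (1) by induction on $t$. ∎

**Definition 2.** The template is *generic* if its $nd$ coordinates are algebraically independent over $\mathbb Q$.

Almost every template is generic. The next definition replaces global rigidity. We state it with a tolerance for use in Section 4; on a first reading all tolerances may be set to zero. For $0\le\tau\le1/25$ write $\tau^+=\tau^{1/4}$, so that $\tau^+\ge10\tau$.

**Definition 3.** For positive integers $s,u$, the template is *$(s,u)$-rigid at scale $\tau\in[0,1/25]$* if the following hold.

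- **(R1)** The numbers $0$ and $r_{ij}$ ($i<j$) differ pairwise by more than $\tau^+$.
- **(R2)** An isometry which $\tau$-fits $d+1$ states with distinct labels also $\tau^+$-fits every state that is $\tau$-compatible with all of them.
- **(R3)** Let $L$ be a set of at least $u$ labels, and let the states $(a,x_a)$, $a\in L$, all be $\tau$-compatible with one common state. Then one can choose
  - a set $A\subseteq L$ of $s$ *anchors*,
  - a set $L'\subseteq L\setminus A$ with $|L'|\ge|L|-u$, and
  - for some of the anchors $a$, an isometry $g_a$ which $\tau^+$-fits $d+1$ of the given states,

  so that at most $d+1$ pairs are stray at any point $y\in\mathbb R^d$. Here $(a,j)\in A\times L'$ is *stray at $y$* if $(j,y)$ is $\tau$-compatible with $(a,x_a)$, but $g_a$ is undefined or does not $\tau^+$-fit $(j,y)$.

Condition (R3) says that a point can support many anchors only by lying on one of a few copies of the template.

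**Proposition 4.** *A generic template is $(s,(d+1)s)$-rigid at scale $0$ for every $s$.*

*Proof.* Condition (R1) is clear. Any $d+1$ template points are affinely independent, so the distances to them determine a point. This gives (R2).

*Choice of anchors.* For $A\subseteq L$, let $F_A$ be the field generated by the coordinates of $p_a$ and $x_a$ for $a\in A$. It has transcendence degree at most $d|A|$ over the field generated by the $p_a$ alone. Hence, among the coordinates of the other template points, a maximal subset that is algebraically independent over $F_A$ omits at most $d|A|$. Fix such a subset, and call a label *fresh for $A$* if all its coordinates belong to it. At most $(d+1)|A|$ labels are not fresh.

Choose $s$ anchors in $L$ one at a time, each fresh for the set of earlier ones. Let $A$ be the resulting set, and let $L'$ consist of the labels in $L$ that are fresh for $A$.

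If a set $J$ of $d+1$ anchors has pairwise compatible states, let $g_J$ be the isometry which fits them. It is the unique affine map doing so, and thus has coefficients in $F_J$. Set $g_a=g_J$ if all of $J$ precedes $a$ and $g_J(p_a)=x_a$. This is well defined: two such maps agree at $p_a$, which is algebraically independent over their coefficients, so they are equal.

*Points with $d+1$ incidences.* Fix $y$, and call $(a,j)\in A\times L'$ an *incidence* if $|y-x_a|=r_{aj}$. By (R1), distinct incidences have distinct anchors. Consider any $d+1$ incidences $(a_0,j_0),\dots,(a_d,j_d)$.

Let $B$ be the matrix with rows $v_l=x_{a_l}-x_{a_0}$, $1\le l\le d$. Introduce one variable point $z_j$ for each distinct label $j$ among the $j_l$, and put
$$\rho_l(z)=|z_{j_l}-p_{a_l}|^2,\qquad w_l(z)=\tfrac12\big(\rho_0(z)-\rho_l(z)+|v_l|^2\big).$$
Write $w=(w_1,\dots,w_d)$. At the actual template points,
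$$w(p)=B(y-x_{a_0}),\qquad \rho_0(p)=|y-x_{a_0}|^2.\tag{2}$$
By freshness, a polynomial over $F_A$ which vanishes at $z=p$ vanishes identically.

Suppose $B$ is singular, and take a nonzero $e\in F_A^d$ with $e^{\top}B=0$. Then $e\cdot w$ vanishes at $p$, hence identically. But when all the $z_j$ are set equal, it becomes an affine function with gradient $\sum_l e_l(p_{a_l}-p_{a_0})\ne0$. So $B$ is invertible, and by (2) the polynomial
$$Q(z)=|B^{-1}w(z)|^2-\rho_0(z)\tag{3}$$
vanishes identically.

Substituting $z_{j_0}=p_{a_0}$ gives $\rho_0=0$ and hence $w=0$. That is, $\rho_l=|v_l|^2$ for all values of the remaining variables. This is impossible if $j_l\ne j_0$. Therefore $j_l=j_0$ and $r_{a_0a_l}=|x_{a_l}-x_{a_0}|$.

*Conclusion.* Suppose $y$ has more than $d+1$ incidences. Since the incidences above and their order were arbitrary, all incidences have the same label $j$, and their anchors are pairwise compatible. Let $J$ be the first $d+1$ of these anchors. By (R2), $g_J$ fits $(j,y)$ and every later incident anchor $a$. For such an anchor $g_a=g_J$, so $(a,j)$ is not stray. Only the first $d+1$ incidences can be stray. ∎

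We next show that this rigidity property makes belief propagation exact.

**Proposition 5.** *Let $1\le\lambda<n/(64d)$, $s\ge8\lambda(d+1)$, $ku\le n/2$ and $m\le n\lambda^{k-1}$. Put $\tau_0=\epsilon$ and $\tau_{i+1}=\tau_i^+$, and suppose $\mathcal T$ is $(s,u)$-rigid at scales $\tau_0,\dots,\tau_{2k+2}$. If $(i_0,x_0)$ is $(k+3)$-live, then some isometry $\tau_{2k+3}$-fits both $(i_0,x_0)$ and, for every label $b$, a state $(b,y)$ with $y\in S_b$.*

*Proof.* **Step 1: fixing $k-2$ labels shrinks the scene.** For $\ell=0,\dots,k-2$ we construct a set $h_\ell$ of $\ell$ states, a label set $L_\ell$ and a point set $Y_\ell$ such that:

1. $h_\ell\cup\{(i_0,x_0)\}$ is $(k+3-\ell)$-live and uses no label of $L_\ell$;
2. $|L_\ell|\ge n-1-\ell u$ and $|Y_\ell|\le2n\lambda^{k-1-\ell}$;
3. if $j\in L_\ell$ and $h_\ell\cup\{(j,y)\}$ is an $\epsilon$-match, then $y$ is within $2\tau_{2\ell}$ of $Y_\ell$.

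Start with $h_0=\emptyset$, $Y_0=\mathcal S$, and $L_0$ equal to all labels except $i_0$.

Let $\ell<k-2$. For each $a\in L_\ell$, Lemma 1 gives a state $(a,x_a)$ such that $h_\ell\cup\{(i_0,x_0),(a,x_a)\}$ is $(k+2-\ell)$-live. Apply (R3) to these states at scale $\tau_{2\ell+1}$. By averaging, some anchor $a$ belongs to a stray pair at no more than
$$(d+1)|Y_\ell|/s\le|Y_\ell|/(8\lambda)$$
points of $Y_\ell$. Add $(a,x_a)$ to $h_\ell$ and put $L_{\ell+1}=L'$. Let $Y_{\ell+1}$ consist of those points, together with $g_a(\mathcal T)$ if $g_a$ is defined. Properties 1 and 2 follow.

For property 3, let $(j,y)$ extend $h_{\ell+1}$ with $j\in L'$, and take $y'\in Y_\ell$ within $2\tau_{2\ell}$ of $y$. Then $(j,y')$ is $\tau_{2\ell+1}$-compatible with $(a,x_a)$. So either $y'\in Y_{\ell+1}$, or $y'$ is within $\tau_{2\ell+2}$ of $g_a(p_j)$. In both cases $y$ is within $2\tau_{2\ell+2}$ of $Y_{\ell+1}$.

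Write $h,L,Y$ for the final objects, and put $\sigma_i=\tau_{2k-4+i}$. Then
$$|Y|\le2\lambda n,\qquad |L|-u\ge n/2.\tag{4}$$
Call a state *$t$-good* if together with $h$ it forms a $t$-live set. The state $(i_0,x_0)$ is 5-good. By Lemma 1, a $(t+1)$-good state is $\epsilon$-compatible with a $t$-good state of any prescribed label.

**Step 2: good states lie in large partial instances.** Let $(i,x)$ be $(t+2)$-good. We claim that there are an isometry $g$ and a set $H$ of at least $n/4$ labels such that:

- $g$ $\sigma_3$-fits $(i,x)$;
- for each $j\in H$, $g$ $\sigma_3$-fits a $t$-good state with label $j$, and $g(p_j)$ is within $\sigma_2$ of $Y$.

For each $a\in L$ choose a $(t+1)$-good state $(a,x_a)$ that is $\epsilon$-compatible with $(i,x)$, and apply (R3) at scale $\sigma_1$. For each $(a,j)\in A\times L'$ choose a $t$-good state $(j,y_{aj})$ that is $\epsilon$-compatible with $(a,x_a)$, and a point $y'_{aj}\in Y$ within $2\sigma_0$ of $y_{aj}$. Then $(j,y'_{aj})$ is $\sigma_1$-compatible with $(a,x_a)$.

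There are at least $sn/2$ pairs $(a,j)$. At most $(d+1)|Y|\le sn/4$ of them are stray at their own point $y'_{aj}$. So some anchor $a$ has a set $H$ of at least $n/4$ labels $j$ with $|g_a(p_j)-y'_{aj}|\le\sigma_2$. Take $g=g_a$. It $\sigma_3$-fits $(j,y_{aj})$ for $j\in H$. It also $\sigma_2$-fits $d+1$ states that are $\epsilon$-compatible with $(i,x)$, so it $\sigma_3$-fits $(i,x)$ by (R2).

**Step 3: no label is missing.** Apply Step 2 to $(i_0,x_0)$ with $t=3$. This gives $g$, $H$ and 3-good states $(j,\xi_j)$, $j\in H$, which $g$ $\sigma_3$-fits. Fix a label $b$. For each $j\in H$ choose a 2-good state $(b,y_j)$ that is $\epsilon$-compatible with $(j,\xi_j)$.

Suppose some $y_j$ is within $\sigma_5$ of $y_{j'}$ for at least $d+1$ labels $j'\in H$. Then $(b,y_j)$ is $\sigma_6$-compatible with the corresponding states $(j',\xi_{j'})$. By (R2), $g$ fits it within $\sigma_7=\tau_{2k+3}$, as required.

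Otherwise we can greedily select $q=\lceil n/(4d)\rceil$ of the points $y_j$ at pairwise distances greater than $\sigma_5$. Step 2 with $t=0$ gives isometries $\gamma_1,\dots,\gamma_q$ for these states, and
$$|\gamma_\alpha(p_b)-\gamma_\beta(p_b)|>\sigma_5-2\sigma_3\ge\sigma_4\qquad(\alpha\neq\beta).\tag{5}$$
For each label $j$ which Step 2 provides for $\gamma_\alpha$, choose a point of $Y$ within $\sigma_2$ of $\gamma_\alpha(p_j)$. These points are distinct by (R1), so they form a set $Z_\alpha\subseteq Y$ with $|Z_\alpha|\ge n/4$.

We claim that $|Z_\alpha\cap Z_\beta|\le d$ for $\alpha\ne\beta$. If not, there is an injection $\pi$ on $d+1$ labels with $|\gamma_\alpha(p_j)-\gamma_\beta(p_{\pi(j)})|\le2\sigma_2$. It changes template distances by at most $4\sigma_2$, so by (R1) it maps each pair of labels to itself. As $d+1\ge3$, it is the identity. Now (R2) at scale $\sigma_3$, applied to $\gamma_\alpha$ and the states $(j,\gamma_\beta(p_j))$, contradicts (5).

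Since $(q-1)d<n/4$, we obtain
$$|Y|\ge\frac{qn}4-\binom q2d\ge\frac{qn}{8}\ge\frac{n^2}{32d}>2\lambda n,$$
contradicting (4). ∎

Together, the two propositions give the main theorem.

**Theorem 6.** *Let $\mathcal T\subset\mathbb R^d$ be generic, let $k\ge2$, and let $\mathcal S$ be any scene with*
$$n\le m\le n\left(\frac{n}{20k(d+1)^2}\right)^{k-1}.$$
*Then, for any domains, Algorithm 1 with $\epsilon=0$ returns exactly the states that belong to an instance of $\mathcal T$.*

*Proof.* The states of an instance stay live by Lemma 1(b). For the converse, put $\lambda=n/(20k(d+1)^2)$, so that $1\le\lambda<n/(64d)$. Take $s=\lceil8\lambda(d+1)\rceil\le9\lambda(d+1)$ and $u=(d+1)s$. Then $ku\le9n/20$, and Propositions 4 and 5 apply with all scales equal to zero. ∎

Thus the output is empty if there is no instance, and is the instance itself if there is exactly one. If there are several, one is isolated by restricting $d+1$ domains in turn to a single live point, rerunning the algorithm each time.

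Using all cliques is not expensive. By (R1), a set of $k$ scene points is the image of at most two matches, so all the potentials together have at most $m^k$ nonzero entries. It suffices to store these entries and, for each separator assignment, the number of nonzero incoming messages. For $k=2$ the entire algorithm then takes $O(m^2(d+\log m))$ arithmetic operations.

## 4 Jitter

We now let the template be slightly random, as in smoothed analysis [14]. The points $p_j$ are independent, lie in $[0,1]^d$, and have densities bounded by $\Phi$. The scene may still depend arbitrarily on the template.

**Proposition 7.** *There is an absolute constant $c_0$ such that, if $0<\tau\le(n\Phi)^{-c_0d}$ and $u=320(d+1)^2s\le n$, then $\mathcal T$ is $(s,u)$-rigid at scale $\tau$ with probability at least $1-n^{-3}$.*

*Proof.* Put $K=\tau^{-1/60}$, so that $\tau^+=K^{-15}$. By taking $c_0$ large, we may assume that $K$ exceeds any fixed power of $(n\Phi)^d$. In particular, one factor $K$ absorbs any fixed polynomial in $d$.

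Let $P$ be a polynomial of degree at most 4 on $[0,1]^N$, with supremum norm $\|P\|$. The Brudnyi–Ganzburg inequality [3] states that
$$\|P\|\le(4N/\operatorname{vol}E)^4\sup_E|P|$$
for every measurable $E\subseteq[0,1]^N$ of positive volume. Call a polynomial in the template points *small* if $|P(p)|<\|P\|/K$. A fixed polynomial of degree at most 4 in at most $2d$ points is therefore small with probability at most $\eta=8d^2\Phi^{2d}K^{-1/4}$.

*Conditions (R1) and (R2).* The polynomials $r_{ij}^2$ and $r_{ij}^2-r_{i'j'}^2$, for distinct pairs, have norm at least 1. Except with probability $n^4\eta$, none is small. All gaps in (R1) then exceed $K^{-2}$.

Except with probability $2\sqrt d\,\Phi n^{d+1}/K$, each template point is at distance at least $1/K$ from the hyperplane through any $d$ others. Then every matrix $D$ with rows $p_{a_l}-p_{a_0}$, for distinct $a_0,\dots,a_d$, satisfies $\|D^{-1}\|\le\sqrt dK$. For $\theta\le1/2$ this has two consequences.

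**(i)** *An isometry which $\theta$-fits $d+1$ states with distinct labels also $K^2\theta$-fits every state $(i,x)$ that is $\theta$-compatible with them.* We may assume the isometry is the identity. Then $|x-p_{a_l}|^2$ and $|p_i-p_{a_l}|^2$ differ by at most $6\sqrt d\,\theta$. Subtracting the case $l=0$ gives $|D(x-p_i)|\le6d\theta$. This proves (i), and hence (R2).

**(ii)** *Any $d+1$ pairwise $\theta$-compatible states with distinct labels are $K^3\theta$-fitted by an isometry.* Let $M$ be the linear map sending each $p_{a_l}-p_{a_0}$ to $x_{a_l}-x_{a_0}$. The two Gram matrices differ entrywise by $O(\sqrt d\,\theta)$, so $\|M^\top M-\mathrm{Id}\|=O(d^{5/2}K^2\theta)$. The orthogonal polar factor of $M$ is within this distance of $M$, which proves (ii).

*Fresh labels.* In (R3), translate the common state to the origin. Round each $x_a$ to a fixed $\tau$-net, of size at most $K^{61d}$, in the ball of radius $\sqrt d+1$. There are at most $K^{62ds}$ sets $A$ of at most $s$ rounded states with distinct labels.

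Fix such a set and condition on its template points. For each subset $J$ of size $d+1$, let $g_J$ be an isometry minimizing the largest fitting error on $J$, chosen by a fixed measurable rule. The *tests* of $A$ are the following polynomials in template points outside $A$:

- for each ordered choice of distinct $a_0,\dots,a_d\in A$ and of $j_0,\dots,j_d\notin A$, the polynomial $e\cdot w$ from Proposition 4, where $e$ is a unit left singular vector for the least singular value of $B$;
- for each such choice with $B$ invertible, the polynomial $Q$ of (3);
- the polynomials $|g_J(z_j)-g_{J'}(z_j)|^2$ for $j\notin A$.

There are at most $3n^{2d+3}$ tests, and $3n^{2d+3}\eta\le K^{-1/5}$. Tests on disjoint label sets are independent. So the probability that $320ds$ tests on disjoint label sets are all small is at most $K^{-64ds}$. Except with probability $K^{-2ds}$, this happens for no $A$. The three failure probabilities sum to less than $n^{-3}$.

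For each $A$, take a maximal family of small tests on disjoint label sets. Call a label *fresh* if it occurs neither there nor in $A$. Fewer than $u$ labels are not fresh, and every test on fresh labels satisfies $\|P\|\le K|P(p)|$. Choose the anchors and $L'$ as in Proposition 4. Let $g_a$ be any $g_{J'}$, with $J'$ preceding $a$, which $K^{-21}$-fits all rounded states in $J'\cup\{a\}$, if there is one. Such a map $\tau^+$-fits the unrounded states in $J'$.

*Condition (R3).* Fix $y$. An incidence is now a pair $(a,j)\in A\times L'$ with $(j,y)$ $\tau$-compatible with the unrounded state of $a$. Distinct incidences again have distinct anchors. For any $d+1$ of them, the equations (2) hold for the rounded anchors with errors at most $K\tau$.

Let $\beta$ be the least singular value of $B$. Then $|e\cdot w(p)|\le2\sqrt d\,\beta+K\tau$. When all $z_j$ are equal, $e\cdot w$ is affine with gradient $D^\top e$, so $\|e\cdot w\|\ge1/(2\sqrt dK)$. Since this test is not small, $\beta\ge K^{-3}$.

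It follows that $|Q(p)|\le K^5\tau$, and so $\|Q\|\le K^{-54}$. Substituting $z_{j_0}=p_{a_0}$ gives $|B^{-1}w|\le K^{-27}$, hence $|w_l|\le|v_l|K^{-27}$. Thus
$$\big||v_l|-\sqrt{\rho_l}\big|\le2K^{-27}$$
for all values of the remaining variables in the cube. This forces $j_l=j_0$, since otherwise $\sqrt{\rho_l}$ takes both the value $0$ and a value at least $1/2$. It also shows that the anchors $a_0$ and $a_l$ are $K^{-26}$-compatible.

So if $y$ has more than $d+1$ incidences, they share one label $j$ and their anchors are pairwise $K^{-26}$-compatible. Let $J$ be the first $d+1$ of these anchors. By (ii) and (i), $g_J$ $K^{-21}$-fits $(j,y)$ and all incident anchors.

For a later incident anchor $a$, the map $g_a=g_{J'}$ is therefore defined, and $|g_J(p_a)-g_{J'}(p_a)|^2\le4K^{-42}$. Since $a$ was fresh for the earlier anchors, $g_J$ and $g_{J'}$ differ by at most $K^{-20}$ on the whole cube. Hence $g_a$ $\tau^+$-fits $(j,y)$, and only the first $d+1$ incidences can be stray. ∎

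**Theorem 8.** *Let $0<\delta\le(n\Phi)^{-c_0d}$ and $\epsilon=\delta^{4^{2k+3}}$. With probability at least $1-n^{-2}$ over the template, the following holds for every scene with*
$$n\le m\le n\left(\frac{n}{6000k(d+1)^3}\right)^{k-1}.$$
*Algorithm 1 returns every state that belongs to an $\epsilon$-match on all $n$ labels, and every state it returns belongs to a $2\delta$-match on all $n$ labels.*

*Proof.* The first assertion is Lemma 1(b). For the second, let $\lambda$ be the expression in parentheses, which we may assume is at least 1. Put $s=\lceil8\lambda(d+1)\rceil$ and $u=320(d+1)^2s$, so that $ku\le n/2$. Apply Proposition 7 at the $2k+3\le n$ scales of Proposition 5. These are all below $\tau_{2k+3}=\delta$. Finally, states which are $\delta$-fitted by one isometry are pairwise $2\delta$-compatible. ∎

For fixed $k$ and $d$ the permitted jitter is inverse polynomial in $n\Phi$. The exponents have not been optimized and are far too large for practical use.

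## 5 Larger Scenes

We first show that the exponent in Theorem 6 cannot be improved. In this section $\epsilon=0$.

**Proposition 9.** *Let $\mathcal T$ be generic with $n\ge5$. The scene $\{p_i+2p_j:i\ne j\}$ contains no instance. Yet for $k=2$ all the states $(i,p_i+2p_j)$ stay live forever.*

*Proof.* The state $(i,p_i+2p_j)$ is compatible with $(l,p_l+2p_j)$ for $l\ne j$, and with $(j,p_j+2p_i)$. So Lemma 1(b) applies.

Suppose an instance exists. Let $c_l\in\mathbb Z^n$ be the coefficient vector of the image of $p_l$; its nonzero entries are one 1 and one 2. By genericity the distance equations are polynomial identities, so $c_l-c_{l'}=\pm(e_l-e_{l'})$ for the standard basis vectors $e_l$. Summing around triangles shows that all signs agree. Thus, for a fixed integer vector $v$, either $c_l=v+e_l$ for all $l$ or $c_l=v-e_l$ for all $l$.

In the first case $v$ is nonnegative with sum 2, so some $c_l$ has an entry 3 or three entries 1. In the second case all entries of $v$ are positive and sum to 4, so $n\le4$. Both are contradictions. ∎

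**Proposition 10.** *Let $d>k^4$. Suppose $\mathcal T$ affinely spans $\mathbb R^d$ and $|r_{ij}^2-2|\le k^{-2}$ for $i\ne j$. Then some scene of at most $(k^2n)^k$ points contains no instance but has states that stay live forever.*

*Proof.* Put $\kappa_{ij}=1-r_{ij}^2/2$. Take $k^2$ colours and orthonormal vectors $e_{c,c'}$ indexed by ordered pairs of colours.

A *description* consists of a label $i$, a colour $c$, and a set $\Pi$ of at most $k-1$ *parents* $(i',c')$. The parents have labels other than $i$ and distinct colours other than $c$. The point it describes is
$$x=\frac1{2k}\sum_{c'\ne c}e_{c,c'}+2k\sum_{(i',c')\in\Pi}\kappa_{ii'}\,e_{c',c}+\nu\,e_{c,c}.$$
The first two terms each have squared norm at most $1/4$, so we can choose $\nu\ge0$ with $|x|=1$. These points form the scene. There are at most $(k^2n)^k$ of them. They lie in a subspace of dimension $k^4<d$, so there is no instance.

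Call a sequence of at most $k$ descriptions *admissible* if, whenever $(i',c',\Pi')$ precedes $(i,c,\Pi)$, we have $(i',c')\in\Pi$ and the colour $c$ does not occur in $\Pi'$. The supports of the two points then meet at most in $e_{c',c}$. Their inner product is $\kappa_{ii'}$, so their distance is $r_{ii'}$.

Subsequences of admissible sequences are admissible. A sequence of length less than $k$ mentions at most $k(k-1)<k^2$ colours. So it extends to any new label, using an unmentioned colour and taking its current members as parents. Lemma 1(b) now applies. ∎

Fix $k$ and let $d=\lceil Ck^4\log n\rceil$ for a large constant $C$. By Hoeffding's inequality, uniformly random points in the cube satisfy the hypotheses of Proposition 10 with high probability, after rescaling. They are also generic almost surely. For these templates, the smallest scene on which cliques of size $k$ fail therefore has $n^{k-o(1)}$ points.

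We finally consider sparse clique graphs and scenes of any finite size. A *consistent family* is a nonempty family of matches on cliques such that each member agrees, on the common labels, with some member on every neighbouring clique. As in Lemma 1, beliefs remain nonzero forever exactly when such a family exists, and its members keep belief 1. Call a clique graph *sound* if every finite scene carrying a consistent family contains an instance.

The *cyclic model* has the cliques $\{i,\dots,i+d\}$, with indices modulo $n$, joined in a cycle. For $d=2$ it is the model of [11].

**Theorem 11.** *Let $\mathcal T$ be generic with $n\ge d+2$.*

*(a) If $d\ge3$, the cyclic model is sound.*

*(b) If $d=2$ and $n\ge150$, it is not sound, even on scenes of at most $22n$ points.*

*(c) If $d=2$, the model with triangles $\{1,2,3\}$ and $\{1,2,j\},\{1,3,j\},\{2,3,j\}$ for $j\ge4$, joined whenever they share an edge, is sound.*

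The contrast between (a) and (b) has the same source as the Banach–Tarski paradox: isometries of space can generate free groups, while those of the plane satisfy universal relations. A freeness argument of this kind was used by Świerczkowski [15] for chains of tetrahedra. The relation used in (b) is the classical one of Thomsen.

*Proof.* A match on a clique of the cyclic model determines an isometry. Let $R_i$ be the reflection in the hyperplane through $p_i,\dots,p_{i+d-1}$. Isometries $g,g'$ agree on this separator exactly when $g'=g$ or $g'=gR_i$. Call a word in the $R_i$ *reduced* if consecutive letters differ.

(a) Move forward around the cycle through a consistent family. By finiteness we find a closed walk, and the reflections used along it multiply to the identity. If none is used, or two successive ones are equal, then one isometry is kept for a whole lap and gives an instance. It remains to show that no nonempty reduced word $R_{i_1}\cdots R_{i_N}$ is the identity.

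Such a relation is a rational identity in the template. By genericity it would hold for every template whose separators are affinely independent. Now take any hyperplanes $H_1,\dots,H_n$ such that every $d$ meet in exactly one point and no $d+1$ meet. Let $p_i$ be the point $H_{i-d+1}\cap\dots\cap H_i$. Then each $H_i$ contains $p_i,\dots,p_{i+d-1}$ but not $p_{i-1}$. Hence each point of a separator lies outside the affine hull of the later ones, and the separator spans $H_i$.

So the relation holds for an open set of normal vectors $\nu_i$. Its linear part gives the polynomial identity
$$\prod_{t=1}^N\big((\nu_{i_t}^\top\nu_{i_t})\,\mathrm{Id}-2\nu_{i_t}\nu_{i_t}^\top\big)=\prod_{t=1}^N(\nu_{i_t}^\top\nu_{i_t})\,\mathrm{Id}.$$
Substitute the complex vectors $\nu_j=(1-j^2,\ \sqrt{-1}\,(1+j^2),\ 2j,\ 0,\dots,0)$, which satisfy $\nu_j^\top\nu_l=-2(j-l)^2$. The right side vanishes. Since the word is reduced, the left side is a nonzero multiple of $\nu_{i_1}\nu_{i_N}^\top$. This is a contradiction.

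(b) Choose three separators spaced at least $\lfloor n/3\rfloor$ apart, with reflections $U,V,W$. The square of an orientation-reversing plane isometry is a translation, so $(UVW)^2$ and $(VWU)^2$ commute. Their commutator reduces to a word of length 22.

Take a shortest nonempty reduced relation $R_{i_1}\cdots R_{i_N}=\mathrm{Id}$ in these three reflections. Then $N\le22$. By minimality, $i_N\ne i_1$ and the prefixes $g_t=R_{i_1}\cdots R_{i_t}$, $1\le t\le N$, are distinct. Apply $g_t$ to the arc of the template running forward from separator $i_t$ to separator $i_{t+1}$, with $t$ taken modulo $N$. Consecutive arcs agree on their common separator. So their union is a scene of at most $22n$ points carrying a consistent family.

Each arc has at most $2n/3+3$ points. The images of $\mathcal T$ under distinct isometries share at most two points, as in Step 3 of Proposition 5. Hence any congruent copy of $\mathcal T$ has at most $2n/3+3+44<n$ points in the scene.

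(c) Identify the plane with $\mathbb C$, and put $\chi(v)=v/\bar v$ for $v\neq0$. The numbers $p_i,\bar p_i$ are algebraically independent. By unique factorization, the numbers $\chi(p_i-p_j)$, $i<j$, are multiplicatively independent. Since the additive group $\mathbb R$ is divisible, there is a homomorphism $\phi$ from the unit circle to $\mathbb R$ with any prescribed values $f_{ij}=\phi(\chi(p_i-p_j))$. For $j\ge4$ prescribe
$$f_{13}=0,\quad f_{3j}=1,\quad f_{2j}=2,\quad f_{1j}=3,\quad f_{23}=4,\quad f_{12}=5.$$

Give a scene edge $xy$ the *height* $\phi(\chi(x-y))$. In a matched triangle the heights are $c+f_{ij}$ if orientation is preserved and $c-f_{ij}$ if it is reversed, for some constant $c$.

Take an edge of greatest height in a consistent family. It extends within the family to every triangle containing its labels, so it cannot have the middle value of $f$ in any of them. The edges $23$, $1j$, $3j$ and $2j$ have the middle value in $123$, $12j$, $13j$ and $23j$, respectively. So our edge has labels $12$ or $13$.

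In the first case all its extensions preserve orientation, and in the second they all reverse it. They therefore come from a single isometry. They cover every label, and so form an instance. ∎

Adding a distant true instance to the scene in (b) gives a scene with a unique instance in which every label also has a false state of maximal belief. The read-out of [11] can then return a non-isometric assignment, so the main theorem of that paper does not hold as stated. The single-cycle result [16] on which it relies does not cover such ties.

## 6 Conclusions

For generic templates, loopy belief propagation with cliques of size $k$ solves point pattern matching exactly in $k+3$ iterations, up to a scene size of order $n^k$. The dimension affects only the leading factor. In the plane this determines the smallest clique size for deciding whether a match exists, up to a constant factor in $m$. Pairs suffice for $m\le n^2/360$ and can fail from $m=n(n-1)$ on, while suitably chosen triangles always suffice.

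Two questions remain. For $3\le k\le d$ with $d$ fixed, we do not know whether exactness persists beyond $n^k$ scene points. We also do not know how much jitter the pairwise algorithm really tolerates.
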